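\documentclass[11pt]{article}

\usepackage{amssymb,amsmath,amsthm,mathtools}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{conjecture}{Conjecture}

\newcommand{\pr}[1]{\mathbb{P}\{#1\}}
\newcommand{\E}{\mathbb{E}}

\title{Uniform sampling in redundancy systems:\\ a short proof of light-traffic optimality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a redundancy system with power-of-two sampling, each job is replicated to a random pair of servers. For identical exponential servers and cancellation on completion, Cardinaels, Borst and van Leeuwaarden showed that uniform sampling minimizes, in the light-traffic limit, the probability that at least $q$ jobs are present, provided $q\le 9$. Their proof rests on a computer-assisted convexity theorem of Polak. We give a one-page proof that works for every $q$: the relevant polynomial is a multiple of the $q$th moment of a non-negative random variable that is linear in the sampling probabilities. The same identity gives a short proof of their four-server comparison, and yields stochastic dominance for $N$ servers at every load up to $e^{-N}$.
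\end{abstract}

\textit{Keywords}: power-of-two, redundancy scheduling, light traffic, stochastic comparison, convexity, moment representation.

\section{Introduction}
Letting each job choose between two randomly sampled servers is an inexpensive way to shorten queues in a parallel-server system~\cite{Mitzenmacher,Vvedenskaya}. Under redundancy scheduling the job joins both queues and leaves when either replica is completed~\cite{Gardner2017}. The pair is usually drawn uniformly, but data locality and other assignment constraints may make some pairs more likely than others. This leads to a natural question: \emph{Can a non-uniform choice of pairs ever reduce the number of jobs in the system?}

Cardinaels, Borst and van Leeuwaarden~\cite{CBL} conjectured that it cannot. Their main result concerns systems of arbitrary size in light traffic, and is obtained in two steps. The first step is elementary. It shows that the probabilities of finding at least $q$ jobs under two policies are asymptotically ordered according to a polynomial $\alpha_q$ in the sampling probabilities~\cite[Theorem~1]{CBL}. The difficulty lies in the second step, which is to show that uniform sampling minimizes $\alpha_q$. This was available for $q\le 9$, and gave the optimality of uniform sampling in that range~\cite[Corollary~1]{CBL}. They also proved that, with four servers and at any stable load, uniform sampling outperforms sampling from a homogeneous ring~\cite[Proposition~1]{CBL}.

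In this paper we prove all of these results directly from the product-form distribution of Gardner {\em et al.}~\cite{Gardner2016}. Give each server $v$ an independent unit exponential variable $T_v$, and let $p_{\{u,v\}}$ be the probability of sampling the pair $\{u,v\}$. A change of variables in an integral shows that
\[
\alpha_q=\frac{1}{q!}\,\E\Big[\Big(\sum_{\{u,v\}}p_{\{u,v\}}\min(T_u,T_v)\Big)^q\Big].
\]
The right-hand side is convex in the sampling probabilities and invariant under relabeling of the servers, so uniform sampling minimizes it. This gives the light-traffic result for all $q$ and settles~\cite[Conjecture~2]{CBL}. The identity also reduces the four-server comparison to one line of inequalities, valid whenever the four servers are sampled equally often. Finally, it shows that the conjectured stochastic ordering holds for $N$ servers and all sampling probabilities if the load is at most $e^{-N}$. We do not settle the conjecture for general loads.

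The closest earlier work on $\alpha_q$ proceeds through its Hessian. Brosch, Laurent and Steenkamp~\cite{BLS} observed that convexity and symmetry suffice, and we borrow this averaging argument. They proved convexity for $q=2,3$, and treated a related polynomial in every degree by means of the Terwilliger algebra and an integral formula for reciprocals. Polak~\cite{Polak} reached $q\le 9$, which to our knowledge is the best previous result. His proof block-diagonalizes the coefficient matrices of the Hessian using representation theory, and checks the blocks by computer for every multigraph with $q-2$ edges. The moment identity replaces all of these steps.

The identity has precursors as well. If jobs are sent to single servers instead of pairs, it becomes the familiar moment formula for complete homogeneous symmetric polynomials, see for instance~\cite{Barvinok}. Integral representations in this spirit were used for closed queueing networks by McKenna and Mitra~\cite{MM}. The generating function that we deduce for the four-server case can also be obtained by iterating the recursion of Bonald, Comte and Mathieu~\cite[Theorem~1]{BCM}.

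Section~\ref{sec:model} introduces the model and recalls the product form. Subsection~\ref{sec:four} treats four servers. Subsection~\ref{sec:light}, which does not depend on it, contains the main theorem with its complete proof. Section~\ref{sec:discussion} discusses consequences and open questions, and the appendices supply the remaining proofs.

\section{Model description and preliminaries}\label{sec:model}

\subsection{Model description}
There are $N\ge 2$ servers of speed $\mu$, each working in order of arrival. Let $\mathcal{E}$ be the set of all two-element subsets of $\{1,\dots,N\}$, called edges. A policy is a probability vector $P=(p_e)_{e\in\mathcal{E}}$, in which zero entries are allowed. Jobs arrive in a Poisson stream of rate $N\lambda$. Each job independently has type $e$ with probability $p_e$, and then places a replica at both servers in $e$. Replica sizes are independent unit exponentials, and a job disappears from both servers when one of its replicas is completed.

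We write $P^*$ for the uniform policy, $p^*_e=1/\binom{N}{2}$, and put
\[
\rho\coloneqq\lambda/\mu,\qquad x\coloneqq N\rho,\qquad p(S)\coloneqq\sum_{e\subseteq S}p_e\quad\text{for } S\subseteq\{1,\dots,N\}.
\]
The stationary number of jobs under policy $P$ is denoted by $Q_\lambda(P)$. As usual, $A\le_{\mathrm{st}}B$ means that $\pr{A\ge q}\le\pr{B\ge q}$ for all $q$.

\begin{conjecture}[{\cite[Conjecture~1]{CBL}}]\label{conj}
For every policy $P$, $Q_\lambda(P^*)\le_{\mathrm{st}}Q_\lambda(P)$ whenever both systems are stable.
\end{conjecture}

\subsection{Product-form expressions}
The state of the system is the list $(c_1,\dots,c_q)$ of the types of the jobs present, oldest first. The only queueing result that we use is the following theorem of Gardner {\em et al.}~\cite{Gardner2016}, which is also the starting point of~\cite{CBL}. If
\begin{equation}\label{eq:stable}
x\,p(S)<|S|\qquad\text{for all non-empty } S\subseteq\{1,\dots,N\},
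\end{equation}
then the system is stable, and the stationary probability of $(c_1,\dots,c_q)$ is proportional to $\prod_{i=1}^q \big(x\,p_{c_i}/|c_1\cup\dots\cup c_i|\big)$. Condition~\eqref{eq:stable} holds for every policy when $x<2$.

Summing over the states with $q$ jobs gives
\begin{equation}\label{eq:law}
\pr{Q_\lambda(P)=q}=\frac{\alpha_q(P)\,x^q}{Z_P(x)},\qquad Z_P(x)\coloneqq\sum_{k\ge0}\alpha_k(P)\,x^k,
\end{equation}
where $\alpha_0(P)\coloneqq1$ and
\begin{equation}\label{eq:alpha}
\alpha_q(P)\coloneqq\sum_{\boldsymbol{c}\in\mathcal{E}^q}\ \prod_{i=1}^q\frac{p_{c_i}}{|c_1\cup\dots\cup c_i|}>0 .
\end{equation}

\section{Main results}
We first compare four-server systems at any stable load, and then systems of any size in light traffic. Both comparisons come from the moment identity in Lemma~\ref{lem:moment}.

\subsection{Four-server systems}\label{sec:four}
Call a policy on four servers \emph{balanced} if each server belongs to the sampled pair with probability $1/2$. The uniform policy is balanced. So are the rings of~\cite{CBL}, whose consecutive edges have weights $\epsilon/2$ and $(1-\epsilon)/2$; the homogeneous ring has $\epsilon=1/2$. The following decomposition is derived in Appendix~\ref{app:four}.

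\begin{lemma}\label{lem:four}
Let $N=4$, $\rho<1$, and let $P$ be balanced. Put $\theta\coloneqq2\rho\,p_e$, with $e$ drawn uniformly from the six edges. Then the system is stable, and $Q_\lambda(P)$ is distributed as a sum $G+G'+R$ of independent non-negative integer variables such that, for $q\ge1$,
\[
\pr{G\ge q}=\rho^q,\qquad \pr{G'\ge q}=\Big(\frac{2\rho}{3}\Big)^q,\qquad
\pr{R\ge q}=\frac{\E[\theta^q/(1-\theta)]}{\E[1/(1-\theta)]}.
\]
\end{lemma}

\begin{proposition}\label{prop:four}
If $N=4$, $\rho<1$ and $P$ is balanced, then $Q_\lambda(P^*)\le_{\mathrm{st}}Q_\lambda(P)$.
\end{proposition}

\begin{proof}
Only the law of $R$ depends on $P$. The variables $\theta^q$ and $1/(1-\theta)$ are increasing functions of $\theta\in[0,\rho]$, so their covariance is non-negative. Together with Jensen's inequality this gives
\[
\pr{R\ge q}\ge\E[\theta^q]\ge(\E[\theta])^q=(\rho/3)^q .
\]
For $P^*$ the variable $\theta$ is constant, and equality holds throughout.
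\end{proof}

Taking $P$ to be the homogeneous ring recovers~\cite[Proposition~1]{CBL}.

\subsection{Light-traffic results}\label{sec:light}
The next theorem contains Theorem~1 and Corollary~1 of~\cite{CBL}, and removes the restriction $q\le9$ from the latter.

\begin{theorem}\label{th:main}
For all $N\ge2$, $q\ge1$ and all policies $P$ and $P'$,
\begin{equation}\label{eq:limit}
\lim_{\lambda\downarrow0}\frac{\pr{Q_\lambda(P')\ge q}}{\pr{Q_\lambda(P)\ge q}}=\frac{\alpha_q(P')}{\alpha_q(P)} .
\end{equation}
Moreover, $\alpha_q$ is convex on the set of policies and is minimized by $P^*$. Hence the limit is at most one whenever $\alpha_q(P')\le\alpha_q(P)$, and this is always the case for $P'=P^*$.
\end{theorem}

The proof rests on one identity. Let $T_1,\dots,T_N$ be independent exponential variables with unit mean, and define
\[
T_e\coloneqq\min_{v\in e}T_v,\qquad X(P)\coloneqq\sum_{e\in\mathcal{E}}p_e\,T_e .
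\]

\begin{lemma}\label{lem:moment}
For every policy $P$ and every $q\ge0$, $\ \alpha_q(P)=\E[X(P)^q]/q!$.
\end{lemma}

\begin{proof}
The case $q=0$ is trivial. Write $X(P)=\int_0^\infty\sum_e p_e\mathbf{1}\{T_e>t\}\,\mathrm{d}t$. Its $q$th power is the integral of a symmetric function of $(t_1,\dots,t_q)$, and hence equals $q!$ times the integral over $t_1>\dots>t_q>0$. Taking expectations,
\[
\frac{\E[X(P)^q]}{q!}=\sum_{\boldsymbol{c}\in\mathcal{E}^q}p_{c_1}\cdots p_{c_q}\int_{t_1>\dots>t_q>0}\pr{T_{c_1}>t_1,\dots,T_{c_q}>t_q}\,\mathrm{d}\boldsymbol{t}.
\]
Substitute $t_j=s_j+\dots+s_q$ with $\boldsymbol{s}\in(0,\infty)^q$; the Jacobian is one. As the $t_j$ decrease, the only constraint on a server $v$ that first appears in $c_j$ is $T_v>t_j$, which has probability $e^{-s_j}\cdots e^{-s_q}$. Thus $v$ contributes a factor $e^{-s_i}$ exactly when $v\in c_1\cup\dots\cup c_i$. By independence,
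\[
\pr{T_{c_1}>t_1,\dots,T_{c_q}>t_q}=\prod_{i=1}^q e^{-s_i|c_1\cup\dots\cup c_i|}.
\]
Integrating over each $s_i$ gives~\eqref{eq:alpha}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Every denominator in~\eqref{eq:alpha} is at least two, so summing over the last edge shows that $\alpha_{k+1}(P)\le\alpha_k(P)/2$. For $x<2$ and $q\ge0$ it follows that
\[
\alpha_q(P)\,x^q\le\sum_{k\ge q}\alpha_k(P)\,x^k\le\frac{\alpha_q(P)\,x^q}{1-x/2}.
\]
The case $q=0$ shows that $Z_P(x)\to1$ as $\lambda\downarrow0$. By~\eqref{eq:law} we get $\pr{Q_\lambda(P)\ge q}/x^q\to\alpha_q(P)$, which proves~\eqref{eq:limit}.

For fixed $T_1,\dots,T_N$, the function $P\mapsto X(P)$ is linear and non-negative, so its $q$th power is convex. By Lemma~\ref{lem:moment}, $\alpha_q$ is convex. Let $P^\sigma$ be the policy obtained from $P$ by relabeling the servers with a permutation $\sigma$. Then $\alpha_q(P^\sigma)=\alpha_q(P)$ by~\eqref{eq:alpha}, and the average of the $P^\sigma$ is $P^*$. Therefore
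\[
\alpha_q(P^*)\le\frac1{N!}\sum_\sigma\alpha_q(P^\sigma)=\alpha_q(P).\qedhere
\]
\end{proof}

Theorem~\ref{th:main} fixes $q$ before the load tends to zero, whereas stochastic ordering requires all $q$ at one positive load. Lemma~\ref{lem:moment} also yields a statement of this stronger kind, which is proved in Appendix~\ref{app:small}.

\begin{proposition}\label{prop:small}
If $N\ge2$ and $\rho\le e^{-N}$, then $Q_\lambda(P^*)\le_{\mathrm{st}}Q_\lambda(P)$ for every policy $P$.
\end{proposition}

\section{Discussion}\label{sec:discussion}

\subsection{Design implications}
Suppose that the assignment constraints allow only the edges of a given graph. By Theorem~\ref{th:main}, finding the weights that minimize the light-traffic probability of at least $q$ jobs is a convex optimization problem. If the graph is edge-transitive, as a ring is, then averaging over its automorphisms shows that equal weights are optimal for every $q$.

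One consequence holds beyond light traffic. Summing the inequalities $\alpha_q(P^*)x^q\le\alpha_q(P)x^q$ gives $Z_{P^*}(x)\le Z_P(x)$. At any load, uniform sampling therefore maximizes the probability of an empty system among the policies that satisfy~\eqref{eq:stable}.

\subsection{Other policies and loads}
The proof of Theorem~\ref{th:main} is unchanged when $\mathcal{E}$ consists of all subsets of size $d$, for any $2\le d\le N$. The theorem thus holds for power-of-$d$ sampling, which answers the hypergraph question of Brosch, Laurent and Steenkamp~\cite[Question~1]{BLS}.

Conjecture~\ref{conj} at general loads does not follow from the inequalities $\alpha_q(P^*)\le\alpha_q(P)$ alone, because the numerator and the denominator in~\eqref{eq:law} move in the same direction. We also make no claim about the cancel-on-start and Join-the-Idle-Queue policies considered in~\cite{CBL}, to which~\eqref{eq:law} does not apply.

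\begin{thebibliography}{99}

\bibitem{Barvinok}
A.~Barvinok.
Low rank approximations of symmetric polynomials and asymptotic counting of contingency tables.
arXiv:math/0503170, 2005.

\bibitem{BCM}
T.~Bonald, C.~Comte, and F.~Mathieu.
Performance of balanced fairness in resource pools: a recursive approach.
\emph{Proc. ACM Meas. Anal. Comput. Syst.}, 1(2), 2017. arXiv:1711.02880.

\bibitem{BLS}
D.~Brosch, M.~Laurent, and A.~Steenkamp.
Optimizing hypergraph-based polynomials modeling job-occupancy in queuing with redundancy scheduling.
\emph{SIAM J. Optim.}, 31(3):2227--2254, 2021. Numbering as in arXiv:2009.04510.

\bibitem{CBL}
E.~Cardinaels, S.~Borst, and J.~S.~H. van Leeuwaarden.
Power-of-two sampling in redundancy systems: the impact of assignment constraints.
arXiv:2111.05777, 2021.

\bibitem{Gardner2017}
K.~Gardner, M.~Harchol-Balter, A.~Scheller-Wolf, M.~Velednitsky, and S.~Zbarsky.
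Redundancy-$d$: the power of $d$ choices for redundancy.
\emph{Oper. Res.}, 65(4):1078--1094, 2017.

\bibitem{Gardner2016}
K.~Gardner, S.~Zbarsky, S.~Doroudi, M.~Harchol-Balter, E.~Hyyti\"a, and A.~Scheller-Wolf.
Queueing with redundant requests: exact analysis.
\emph{Queueing Syst.}, 83:227--259, 2016.

\bibitem{MM}
J.~McKenna and D.~Mitra.
Integral representations and asymptotic expansions for closed Markovian queueing networks: normal usage.
\emph{Bell Syst. Tech. J.}, 61(5):661--683, 1982.

\bibitem{Mitzenmacher}
M.~Mitzenmacher.
The power of two choices in randomized load balancing.
\emph{IEEE Trans. Parallel Distrib. Syst.}, 12(10):1094--1104, 2001.

\bibitem{Polak}
S.~Polak.
Symmetry reduction to optimize a graph-based polynomial from queueing theory.
\emph{SIAM J. Appl. Algebra Geom.}, 6(2):243--266, 2022. arXiv:2104.08264.

\bibitem{Renyi}
A.~R\'enyi.
On the theory of order statistics.
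\emph{Acta Math. Acad. Sci. Hungar.}, 4:191--231, 1953.

\bibitem{Vvedenskaya}
N.~D. Vvedenskaya, R.~L. Dobrushin, and F.~I. Karpelevich.
Queueing system with selection of the shortest of two queues: an asymptotic approach.
\emph{Probl. Inf. Transm.}, 32(1):15--27, 1996.

\end{thebibliography}

\appendix
\numberwithin{equation}{section}

\section{Proof of Lemma~\ref{lem:four}}\label{app:four}
We start with general $N$. Let $S_k$ be the set of the $k$ servers with the largest values $T_v$, which is a uniformly random set of size $k$. By memorylessness, the set $\{v:T_v>t\}$ equals $S_k$ during an interval of length $W_k/k$, where $W_1,\dots,W_N$ are independent unit exponentials that are also independent of $(S_1,\dots,S_N)$. This is R\'enyi's representation of exponential order statistics~\cite{Renyi}. Hence
\begin{equation}\label{eq:spacings}
X(P)=\int_0^\infty p(\{v:T_v>t\})\,\mathrm{d}t=\sum_{k=1}^N\frac{p(S_k)}{k}\,W_k .
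\end{equation}
Under~\eqref{eq:stable}, Lemma~\ref{lem:moment} now gives
\begin{equation}\label{eq:Z}
Z_P(x)=\E\big[e^{xX(P)}\big]=\E\bigg[\prod_{k=1}^N\frac{1}{1-x\,p(S_k)/k}\bigg].
\end{equation}

Let $N=4$ and let $P$ be balanced, so that $p(S_3)=1/2$ and $p(S_2)\le1/2$. For $k=1,2,3,4$, the quantity $x\,p(S_k)/k$ equals $0$, $\theta$, $2\rho/3$ and $\rho$, respectively, with $\theta=2\rho\,p(S_2)$. All four are at most $\rho<1$, so~\eqref{eq:stable} holds. By~\eqref{eq:law} and~\eqref{eq:Z}, for $0\le z\le1$,
\[
\E\big[z^{Q_\lambda(P)}\big]=\frac{Z_P(xz)}{Z_P(x)}
=\frac{1-\rho}{1-\rho z}\cdot\frac{1-2\rho/3}{1-2\rho z/3}\cdot\frac{\E[1/(1-\theta z)]}{\E[1/(1-\theta)]}.
\]
The three factors are the generating functions of $G$, $G'$ and $R$. \qed

\section{Proof of Proposition~\ref{prop:small}}\label{app:small}
Write $X,\alpha_q,Z$ for $X(P),\alpha_q(P),Z_P(x)$, and use a star for the same quantities under $P^*$. Put $\Delta_q\coloneqq\alpha_q-\alpha_q^*$. By Theorem~\ref{th:main}, $\Delta_q\ge0$ and $Z\ge Z^*\ge1$. We show that
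\begin{equation}\label{eq:sandwich}
\frac{Z}{Z^*}\le1+N^2e^{-N}\Delta_2\le\frac{\alpha_q}{\alpha_q^*}\qquad\text{for all }q\ge2 .
\end{equation}
By~\eqref{eq:law}, this gives $\pr{Q_\lambda(P^*)=q}\le\pr{Q_\lambda(P)=q}$ for all $q\ge2$, so the tail probabilities are ordered for $q\ge2$. For $q=1$ they are ordered because $1-1/Z^*\le1-1/Z$.

Let $\boldsymbol{W}=(W_1,\dots,W_N)$. Since $\E[p(S_k)]=\binom k2/\binom N2=p^*(S_k)$, representation~\eqref{eq:spacings} shows that $\E[X\mid\boldsymbol{W}]=X^*$. In particular, $\E[(X-X^*)^2]=2\Delta_2$ by Lemma~\ref{lem:moment}.

\emph{The first inequality in~\eqref{eq:sandwich}.} We have $x\le Ne^{-N}\le2e^{-2}$, so $1-x\ge e^{-1/2}$ and $(1-x)^{-N-2}\le e^N$. Expand $e^{xX}$ around $X^*$ with a second-order remainder. The linear term has mean zero, and both $X$ and $X^*$ are at most $T_1+\dots+T_N$. Hence
\[
Z-Z^*\le\frac{x^2}{2}\,\E\big[(X-X^*)^2e^{x(T_1+\dots+T_N)}\big]=\frac{x^2\Delta_2}{(1-x)^{N+2}}\le N^2e^{-N}\Delta_2 .
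\]
The equality follows by rescaling each $T_v$ by $1-x$, as $(X-X^*)^2$ is homogeneous of degree two in $(T_1,\dots,T_N)$. It remains to divide by $Z^*\ge1$.

\emph{The second inequality in~\eqref{eq:sandwich}.} Split off the last term of~\eqref{eq:spacings} and write $X=W_N/N+Y$, with $Y$ independent of $W_N$. Lemma~\ref{lem:moment} and the binomial theorem give
\[
N^q\alpha_q=\sum_{j=0}^q\frac{N^j\,\E[Y^j]}{j!}.
\]
Since $\E[Y\mid\boldsymbol{W}]=Y^*$, Jensen's inequality shows that each term is at least its starred counterpart. Thus $N^q\Delta_q\ge N^2\Delta_2$ for $q\ge2$. Moreover,
\[
N^q\alpha_q^*\le\E\big[e^{NY^*}\big]=\prod_{k=1}^{N-1}\Big(1-\frac{k-1}{N-1}\Big)^{-1}=\frac{(N-1)^{N-1}}{(N-1)!}\le e^N .
\]
Dividing these two estimates gives $\Delta_q/\alpha_q^*\ge N^2e^{-N}\Delta_2$. \qed

\end{document}
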